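# On the Zero-Undetected-Error Capacity of Typewriter Channels and Graph Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-undetected-error capacity $C_{0\text{-u}}$ of discrete memoryless channels whose transition law does not factorize. For the $q$-ary noisy typewriter channel with crossover probability $\epsilon$, we prove that $C_{0\text{-u}}$ equals the Shannon capacity $C$ when $q\ge4$ and $|\epsilon-\frac12|\le\frac1{400}$. An analogous result holds for unequal crossover probabilities. In contrast, $C_{0\text{-u}}\le(1-\epsilon)\log(q-1)<C$ when $q\ge3$ and $\epsilon<1/q$. For $q=3$, the gap to $C$ is at most cubic in $|1-2\epsilon|$, and at low noise the gap to $\log2$ is of order between $\epsilon$ and $\epsilon\log\log(1/\epsilon)$.

We also consider the channel that moves a vertex of a graph to a random neighbor with probability $\epsilon$. We determine its $C_{0\text{-u}}$ on an explicit range of $\epsilon$ for every regular graph that attains the Hoffman bound. We do the same, for sufficiently small $\epsilon$, for every perfect graph with a unique maximum independent set and no isolated vertices. The proofs rest on a recursive multilevel coding scheme and on a converse bound that applies to all discrete memoryless channels.

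**Index Terms:** DNA storage, Hoffman bound, Sperner capacity, superposition coding, typewriter channel, zero-undetected-error decoding.

## I. Introduction

A zero-undetected-error decoder outputs a message only when no other message could have caused the received sequence. Otherwise it erases. Tamir, Weinberger and Guillén i Fàbregas [1] recently used such decoders for the inner code of a short-molecule DNA storage system. In their scheme the inner rate sets the polynomial order of the number of stored bits. They achieve Forney's rate $R_{\max}$ [2] with linear codes, and use the ternary typewriter channel to illustrate that this rate can be suboptimal.

The best possible inner rate is the zero-undetected-error capacity $C_{0\text{-u}}$. This paper concerns its value for that channel and its relatives.

### A. Zero-Undetected-Error Capacity

Pinsker and Sheverdyaev [3] proved that $C_{0\text{-u}}=C$ when the bipartite channel graph has no cycles. Csiszár and Narayan [4] extended this to channels that *factorize*, meaning that
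$$W(y|x)=a(x)B(y)\quad\text{whenever }W(y|x)>0. \tag{1}$$
At low noise, $C_{0\text{-u}}$ tends to the Sperner capacity [6], [7]. Much less is known at a fixed noise level when (1) fails.

### B. The Typewriter Channel

The $q$-ary typewriter channel adds $1$ modulo $q$ with probability $\epsilon$. Its bipartite graph is a single cycle, and it factorizes only at $\epsilon=\frac12$. It has $R_{\max}=\log(q/2)$ and $C=\log q-h(\epsilon)$, where $h$ is the binary entropy function.

The case $q=3$ is a standard test case. Telatar [5] proved that $C_{0\text{-u}}\ge\log2-\frac12h(\epsilon)$. Numerical improvements came from two-letter ensembles [6] and from superposition coding [9]. The known upper bounds are $C$ and $\log2$ [8].

### C. Our Contribution

We give a recursive coding scheme (Propositions 1 and 2) and a converse bound (Theorem 1). Both apply to arbitrary discrete memoryless channels. They yield three results.

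- **Typewriter channels (Theorem 2).** For $q\ge4$, forbidding undetected errors costs nothing when $|\epsilon-\frac12|\le\frac1{400}$. For $q\ge3$, it has a strictly positive cost when $\epsilon<1/q$.
- **The ternary channel (Theorem 3).** The cost is at most $\frac83|1-2\epsilon|^3$, whereas $C-R_{\max}$ is quadratic in $1-2\epsilon$. As $\epsilon\to0$, we determine $\log2-C_{0\text{-u}}$ within a factor of order $\log\log(1/\epsilon)$.
- **Graph channels (Theorem 4).** Let a $d$-regular graph have independence number $\alpha$ and least eigenvalue $-k$, and suppose that it attains the Hoffman bound. Then $C_{0\text{-u}}=\log\alpha-\epsilon\log k$ for $\epsilon\le d/(d+k)$. We also obtain an exact low-noise formula for perfect graphs with a unique maximum independent set and no isolated vertices.

We do not determine the capacity of the typewriter channel for all $\epsilon$. Section VI describes the remaining cases.

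### D. Related Works

Multiuser ensembles were introduced for single-user mismatched decoding by Lapidoth [10]. Superposition versions are due to Scarlett, Martinez and Guillén i Fàbregas [9] and to Somekh-Baruch [11]. With two levels, our scheme is essentially the refined superposition scheme of [9], including its use of Gallager's parameter $\rho$. We give a form that can be iterated, together with a deeper construction that loses no rate on a cycle violating (1).

The converse builds on an idea of Bunte, Lapidoth and Samorodnitsky [7], which is to extract Sperner codes on the error-free coordinates. It contains both their bound and the Shannon bound. To evaluate it we use the rank argument of [14], [15] and the bound of Lovász [16].

Converse bounds for mismatched decoding based on auxiliary channels appear in [12], [13]. They are close in spirit to the special case of our bound that uses only a covering by cliques. We know of no earlier upper bound below $\min\{C,\log2\}$ for the ternary typewriter channel. A recent multi-letter treatment of $C_{0\text{-u}}$ is given in [17].

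### E. Outline

Section II sets up the problem, and Section III explains the idea of the coding scheme. Section IV states the general bounds, Section V the main results, and Section VI the open questions. The proofs are in the appendices.

## II. Notation Conventions and Problem Formulation

### A. Notation Conventions

Logarithms are natural, $t^+=\max\{t,0\}$, and $D_2(\cdot\|\cdot)$ is the binary relative entropy. A channel $W$ has finite alphabets $\mathcal X$ and $\mathcal Y$, and $\mathcal Y(x)=\{y:W(y|x)>0\}$. For a nonnegative vector $m$ on $\mathcal X$, we write $(mW)(y)=\sum_xm(x)W(y|x)$. The unit mass at $x$ is $e_x$, and $I(P,W)$ is the mutual information. We use the convention $0^0=0$.

### B. Problem Formulation

A codebook $\mathcal C$ is a list $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$. A sequence $\mathbf y$ is *reachable* from $\mathbf x$ if $W^n(\mathbf y|\mathbf x)>0$. It is reachable from $\mathcal C$ if it is reachable from some codeword. Let $\Lambda_j$ be the set of sequences reachable from the $j$th codeword and from no other. The erasure probability is
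$$P_{\rm er}(\mathcal C)=1-\frac1M\sum_{j=1}^MW^n(\Lambda_j|\mathbf x_j).$$
The capacity $C_{0\text{-u}}(W)$ is the supremum of the rates achievable with $P_{\rm er}\to0$.

A *typewriter channel* has $\mathcal X=\mathcal Y=\mathbb Z_q$ with $q\ge3$, and
$$W(x|x)=1-\epsilon_x,\qquad W(x+1|x)=\epsilon_x,\qquad 0<\epsilon_x<1.$$
Its *imbalance* is
$$\Delta=\sum_{x\in\mathbb Z_q}\log\frac{1-\epsilon_x}{\epsilon_x}.$$
It factorizes exactly when $\Delta=0$. We write $T_{q,\epsilon}$ for the channel with $\epsilon_x=\epsilon$ for all $x$. The relabeling $x\mapsto-x$, $y\mapsto1-y$ replaces each crossover probability by its complement. We may therefore assume that $\Delta\ge0$, which for $T_{q,\epsilon}$ means $\epsilon\le\frac12$.

Let $G$ be a finite simple graph without isolated vertices, and let $0<\epsilon<1$. The *graph channel* $W_{G,\epsilon}$ has the vertex set as both alphabets. It outputs its input $x$ with probability $1-\epsilon$, and each neighbor of $x$ with probability $\epsilon/\deg(x)$.

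## III. Motivation for a Multilevel Coding Scheme

With independent codewords, an output must avoid every wrong codeword that can reach it, however unlikely the required noise. When (1) fails, most of these competitors explain the output by an atypical noise pattern. This causes the rate loss.

Suppose instead that the codewords are grouped into independent clouds. A wrong cloud then counts only once, even if exponentially many of its members reach the output. Its union bound $t$ can be replaced by $\min\{1,t\}\le t^\rho$ for any $\rho\in[0,1]$, which changes the way the bound depends on the type of the output.

We therefore keep track of this dependence along with the rate. Two codes can be combined without loss when their dependences are compatible, and the parameter $\rho$ gives us a way to make them compatible.

## IV. General Achievability and Converse Bounds

**Definition 1.** Let $P$ be an input distribution, let $Q=PW$, and let $Z:\mathcal Y\to[0,\infty)$ have the same support as $Q$. Put $\bar Z=Z\exp(-\mathbb E_Q\log Z)$. The triple $(P,R,Z)$ is *attainable* if, for every $\gamma>0$ and all sufficiently large $n$, there is a random codebook $\mathcal C$ of length $n$ and deterministic size at least $e^{n(R-\gamma)}$ such that:

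- (a) every codeword has type within $\ell_1$-distance $\gamma$ of $P$;
- (b) $\mathbb E[P_{\rm er}(\mathcal C)]\le\gamma$;
- (c) for every $\mathbf y\in\mathcal Y^n$,
$$\mathbb P[\mathbf y\text{ is reachable from }\mathcal C]\le e^{n\gamma}\prod_{i=1}^n\bar Z(y_i).$$

Attainability implies $R\le C_{0\text{-u}}(W)$. The next two propositions are proved in Appendix A.

**Proposition 1.**

1. *The triple $(e_x,0,\mathbb 1_{\mathcal Y(x)})$ is attainable for every $x$.*
2. *If $(P,R,Z)$ is attainable, then so is $(P,R,Z^\rho)$ for every $\rho\in[0,1]$.*
3. *Let $(P_j,R_j,Z_j)$ be attainable for $j=1,2$, and let $p_1,p_2>0$ sum to one. Put $P=\sum_jp_jP_j$, $Z=\sum_jp_jZ_j$ and*
$$R_0=\sum_jp_j\mathbb E_{P_jW}\log Z_j-\mathbb E_{PW}\log Z. \tag{2}$$
*If $R_0\ge0$, then $(P,R_0+p_1R_1+p_2R_2,Z)$ is attainable.*

The following notion singles out the combinations that lose no rate.

**Definition 2.** Let $m$ be a nonzero nonnegative vector on $\mathcal X$, and let $P$ be its normalization. Let $B$ be a function on $\mathcal Y$ that is positive on the support of $mW$. We call $m$ *$B$-efficient* if $(P,I(P,W),PW/B)$ is attainable, where the ratio is zero outside that support.

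Only the restriction of $B$ to the support of $mW$ matters, and only up to a constant factor.

**Proposition 2.**

- (R1) *If $B$ is proportional to $W(\cdot|x)$ on $\mathcal Y(x)$, then $e_x$ is $B$-efficient.*
- (R2) *A positive linear combination of $B$-efficient vectors is $B$-efficient.*
- (R3) *If $m$ is $B$-efficient, then it is $B^{1-\theta}(mW)^\theta$-efficient for every $\theta\in[0,1]$.*

Rules (R1) and (R2) alone recover the theorem of Csiszár and Narayan.

For the converse, fix any map $f:\mathcal X\to\mathcal Y$ with $f(x)\in\mathcal Y(x)$, and apply it to sequences letter by letter. A set $\mathcal S\subseteq\mathcal X^n$ is a *Sperner code* if $W^n(f(\mathbf x')|\mathbf x)=0$ for all distinct $\mathbf x,\mathbf x'\in\mathcal S$. For $\lambda:\mathcal X\to[0,\infty)$, define
$$\Sigma(\lambda)=\sup_{n\ge1}\ \max_{\mathcal S}\Big(\sum_{\mathbf x\in\mathcal S}\prod_{i=1}^n\lambda(x_i)\Big)^{1/n},$$
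where the maximum is over Sperner codes of length $n$. In our applications $f$ is the identity, and then $\log\Sigma(\mathbf 1)$ is the Sperner capacity. The next two results are proved in Appendix B.

**Theorem 1.** *For every discrete memoryless channel $W$, every $f$ and $\lambda$ as above, and every $B:\mathcal Y\to(0,\infty)$,*
$$C_{0\text{-u}}(W)\le\log\Big(\Sigma(\lambda)+\sum_yB(y)\Big)+\max_x\sum_yW(y|x)\log\frac{W(y|x)}{B(y)+\lambda(x)\mathbb 1[y=f(x)]}. \tag{3}$$
*At any fixed rate above the right-hand side, the erasure probability tends to one exponentially fast.*

Taking $\lambda=0$ and optimizing $B$ gives $C$. If $W(x|x)\ge1-\epsilon$ for all $x$, taking $\lambda\equiv1-\epsilon$ and $B\equiv\epsilon$ gives
$$C_{0\text{-u}}\le\log\big((1-\epsilon)\Sigma(\mathbf 1)+\epsilon|\mathcal Y|\big),$$
which implies the main inequality of [7]. Any computable upper bound on $\Sigma$ makes (3) computable.

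**Corollary 1.** *Let $W$ be a doubly stochastic $v\times v$ matrix whose rows are permutations of each other, with $W(x|x)=1-\epsilon\in(0,1)$ for all $x$. Let $f$ be the identity. If $\Sigma(\mathbf 1)\le\sigma\le(1-\epsilon)v$, then*
$$C_{0\text{-u}}(W)\le C(W)-D_2\big(1-\epsilon\,\|\,\sigma/v\big). \tag{4}$$

## V. Main Results

Theorems 2, 3 and 4 are proved in Appendices C, D and E, respectively.

**Theorem 2.**

1. *If $q\ge4$ and $|\epsilon-\frac12|\le\frac1{400}$, then*
$$C_{0\text{-u}}(T_{q,\epsilon})=\log q-h(\epsilon).$$
2. *Every typewriter channel with $q\ge4$ and $|\Delta|\le q/800$ has $C_{0\text{-u}}=C$.*
3. *If $q\ge3$ and $0<\epsilon<1/q$, then*
$$C_{0\text{-u}}(T_{q,\epsilon})\le(1-\epsilon)\log(q-1)<\log q-h(\epsilon).$$

**Theorem 3.** *For every $\epsilon\in(0,1)$,*
$$0\le\log3-h(\epsilon)-C_{0\text{-u}}(T_{3,\epsilon})\le\tfrac83|1-2\epsilon|^3. \tag{5}$$
*For $0<\epsilon<\frac13$,*
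$$\epsilon\log2\le\log2-C_{0\text{-u}}(T_{3,\epsilon})\le\frac\epsilon2\log\log\frac1\epsilon+\epsilon. \tag{6}$$

**Theorem 4.** *In parts 1–3, let $G$ be $d$-regular on $v$ vertices, with $d\ge1$ and least adjacency eigenvalue $-k$.*

1. *If $0<\epsilon\le d/(d+k)$, then*
$$C_{0\text{-u}}(W_{G,\epsilon})\le\log\frac{vk}{d+k}-\epsilon\log k. \tag{7}$$
2. *Equality holds in (7), on the same range, if $G$ attains the Hoffman bound, that is, if it has an independent set of size $vk/(d+k)$.*
3. *If $G$ attains the Hoffman bound and is bipartite or vertex-transitive, then $C_{0\text{-u}}(W_{G,\epsilon})=C(W_{G,\epsilon})$ for $d/(d+k)\le\epsilon\le d/(d+1)$.*
4. *Let $G$ be a perfect graph, not necessarily regular, with no isolated vertices and a unique maximum independent set $J$. For all sufficiently small $\epsilon>0$, $C_{0\text{-u}}(W_{G,\epsilon})$ equals the Shannon capacity of $W_{G,\epsilon}$ with its inputs restricted to $J$.*

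We add some remarks on these results.

1. **Examples.** Parts 2 and 3 of Theorem 4 cover regular bipartite graphs, Hamming graphs and Kneser graphs. The cycle of even length $q\ge4$ gives the two-sided typewriter channel, for which
$$C_{0\text{-u}}=\begin{cases}\log(q/2)-\epsilon\log2,&0<\epsilon\le\frac12,\\ \log q-h(\epsilon)-\epsilon\log2,&\frac12\le\epsilon\le\frac23.\end{cases}$$
The Petersen graph has $C_{0\text{-u}}=(2-\epsilon)\log2$ for $\epsilon\le\frac35$.

2. **The ternary channel.** At $\epsilon=\frac14$, the upper bound drops from $C\approx0.774$ bits to $0.75$ bits. The superposition rate of [9] is about $0.695$ bits. The right inequality in (6) comes from a two-level code of the same kind, with parameters that depend on $\epsilon$. Telatar's bound gives a gap of order $\epsilon\log(1/\epsilon)$.

3. **Factorization.** For $\epsilon\ne\frac12$ the matrix $T_{q,\epsilon}$ is invertible, so its only capacity-achieving input is the uniform one. Theorem 2.1 therefore does not follow by applying (1) to a subset of the inputs. Factorization on a capacity-achieving subset was conjectured in [4] to be necessary for $C_{0\text{-u}}=C$, and these channels do not satisfy it.

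4. **DNA storage.** The outer-code analysis of [1] needs an inner code with no undetected errors and a common, vanishing erasure probability. Any inner rate $R<C_{0\text{-u}}$ meets these requirements: expurgate the code, and let the decoder discard decoded words at random so as to equalize the erasure probabilities. With $M$ molecules of length $\beta\log M$, where $\beta<1/\log|\mathcal X|$, that scheme then stores on the order of $M^{\beta R}\log M$ bits. Our results evaluate or bound the best exponent $\beta C_{0\text{-u}}$ obtainable in this way. They do not limit other architectures, such as that of [18].

## VI. Summary and Future Work

We determined the zero-undetected-error capacity of nearly balanced typewriter channels with at least four letters. We also determined it for two classes of graph channels, on the stated noise ranges.

The constants $1/400$ and $1/800$ were not optimized. For $q\ge4$, we do not know whether $C_{0\text{-u}}=C$ when $1/q\le\epsilon<\frac12-\frac1{400}$. For $q=3$, the same question is open on $[\frac13,\frac12)$, because the key construction in Appendix C needs four distinct outputs. The exact capacity for $\epsilon<1/q$ is also open, as is the necessity of the factor $\log\log(1/\epsilon)$ in (6).

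## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1, parts 1 and 2.** For part 1, use the single codeword $(x,\dots,x)$. For part 2, keep the same random codebook. The normalization of $Z^\rho$ is $\bar Z^\rho$, so (c) follows from $\min\{1,t\}\le t^\rho$.

**Proposition 1, part 3.** Fix $\gamma>0$. Let $K$ be the maximum of $|\log\bar Z|$ on the support of $Z$, and set $\delta=\gamma/(16(1+K))$. Put $z_j=\mathbb E_{P_jW}\log Z_j$, $n_1=\lfloor p_1n\rfloor$ and $n_2=n-n_1$. Throughout, $n$ is sufficiently large.

A *cloud* is generated as follows. Draw $\mathbf u\in\{1,2\}^n$ uniformly among the sequences with $n_j$ entries equal to $j$. Independently, draw two independent codebooks $\mathcal C_j$ of length $n_j$ from Definition 1, with parameter $\delta$. The cloud consists of all words formed by placing a word of $\mathcal C_j$ on the positions $\{i:u_i=j\}$, for $j=1,2$.

An i.i.d. sequence with law $(p_1,p_2)$ has the prescribed type with probability $e^{-o(n)}$. Hence, for every $\mathbf y$,
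$$\begin{aligned}\mathbb P[\mathbf y\text{ is reachable from the cloud}]&\le e^{n\delta-n_1z_1-n_2z_2}\,\mathbb E\prod_iZ_{u_i}(y_i)\\&\le e^{2n\delta-n(p_1z_1+p_2z_2)}\prod_iZ(y_i)\\&=e^{2n\delta-nR_0}\prod_i\bar Z(y_i).\end{aligned} \tag{8}$$

Let $\mathcal C$ consist of $M_0=\lceil e^{n(R_0-\gamma/2)}\rceil$ independent clouds. Its rate is at least $R_0+p_1R_1+p_2R_2-\gamma/2-2\delta$, which suffices. Every codeword has type within $2\delta$ of $P$, which gives (a). Since $R_0\ge0$, we have $M_0\le2e^{nR_0}$. The union bound and (8) then give (c).

It remains to prove (b). Transmit a uniformly chosen codeword, and let $\mathbf Y$ be the output. Another word of the same cloud can reach $\mathbf Y$ only if one of the two component decoders erases. This has probability at most $2\delta$.

By (8), all letters of $\mathbf Y$ lie in the support of $Z$ almost surely. Given the transmitted word, the variables $\log\bar Z(Y_i)$ are independent and bounded by $K$ in absolute value. Since $\mathbb E_{PW}\log\bar Z=0$, their average has mean at most $2\delta K\le\gamma/8$. By Chebyshev's inequality, $\prod_i\bar Z(Y_i)\le e^{n\gamma/4}$ with probability $1-o(1)$.

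The other clouds are independent of $\mathbf Y$. On this event, (8) bounds the probability that one of them reaches $\mathbf Y$ by
$$(M_0-1)\,e^{2n\delta-nR_0+n\gamma/4}\le e^{-n(\gamma/4-2\delta)}\to0.$$
Thus $\mathbb E[P_{\rm er}(\mathcal C)]\le2\delta+o(1)\le\gamma$. ∎

**Proposition 2.** Rule (R1) is part 1 of Proposition 1. Rule (R3) is part 2 with $\rho=1-\theta$, because $(Q/B)^{1-\theta}=Q/(B^{1-\theta}Q^\theta)$.

For (R2), it suffices to combine two vectors. Apply part 3 with $Z_j=P_jW/B$. Then $Z=PW/B$, and the terms involving $B$ cancel in (2), leaving
$$R_0=H(PW)-\sum_jp_jH(P_jW)\ge0.$$
Therefore $R_0+\sum_jp_jI(P_j,W)=I(P,W)$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Put $A(x,y)=B(y)+\lambda(x)\mathbb 1[y=f(x)]$ and $\Gamma=\Sigma(\lambda)+\sum_yB(y)$. Given a codebook, let $\mathcal D=\{(\mathbf x_j,\mathbf y):1\le j\le M,\ \mathbf y\in\Lambda_j\}$. We claim that
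$$\sum_{(\mathbf x,\mathbf y)\in\mathcal D}\prod_{i=1}^nA(x_i,y_i)\le\Gamma^n. \tag{9}$$
Expanding the product turns the left-hand side into
$$\sum_{T\subseteq\{1,\dots,n\}}\ \sum_{\mathbf w\in\mathcal Y^{T^c}}\ \prod_{i\notin T}B(w_i)\sum_{\substack{(\mathbf x,\mathbf y)\in\mathcal D:\\ \mathbf y_{T^c}=\mathbf w,\ \mathbf y_T=f(\mathbf x_T)}}\ \prod_{i\in T}\lambda(x_i).$$

Fix $T$ and $\mathbf w$, and take two distinct pairs $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ in the innermost sum. Within $\mathcal D$ the output determines the codeword, so $\mathbf y\ne\mathbf y'$. The two outputs agree outside $T$, so $\mathbf x_T\ne\mathbf x'_T$.

In particular the codewords differ, and hence $W^n(\mathbf y'|\mathbf x)=0$. For $i\notin T$ we have $W(y'_i|x_i)=W(y_i|x_i)>0$. Therefore $W(f(x'_i)|x_i)=0$ for some $i\in T$.

The words $\mathbf x_T$ are thus distinct and form a Sperner code. The innermost sum is at most $\Sigma(\lambda)^{|T|}$, read as $1$ when $T$ is empty. The binomial theorem gives (9).

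Let $D^*$ be the maximum over $x$ in (3), and fix $\gamma>0$. Given any input word, the variables $\log[W(Y_i|x_i)/A(x_i,Y_i)]$ are independent and uniformly bounded, with means at most $D^*$. By Hoeffding's inequality, their sum exceeds $n(D^*+\gamma)$ with probability at most $e^{-cn\gamma^2}$, where $c>0$ depends only on $W$ and $A$.

For all remaining outputs, $W^n(\mathbf y|\mathbf x)\le e^{n(D^*+\gamma)}\prod_iA(x_i,y_i)$. So (9) gives
$$1-P_{\rm er}(\mathcal C)\le e^{-cn\gamma^2}+\frac{e^{n(D^*+\gamma)}\,\Gamma^n}{M}.$$
This proves Theorem 1.

For Corollary 1, take the constant functions
$$B=\frac{\epsilon}{v-\sigma},\qquad\lambda=\frac{1-\epsilon}{\sigma}-\frac{\epsilon}{v-\sigma}.$$
The assumption $\sigma\le(1-\epsilon)v$ gives $\lambda\ge0$. Also, $\Gamma\le\lambda\sigma+vB=1$. If $H$ is the entropy of a row of $W$, then (3) yields
$$C_{0\text{-u}}(W)\le h(\epsilon)-H+(1-\epsilon)\log\sigma+\epsilon\log(v-\sigma). \tag{10}$$
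Since $C(W)=\log v-H$, this is (4). ∎

## Appendix C: Proof of Theorem 2

### A. Runs and Gains

Assume $\Delta\ge0$, and put $r_x=\epsilon_x/(1-\epsilon_x)$. A *run* is a set of $s\le q-1$ consecutive inputs. It has $s+1$ distinct outputs.

Label a run as $0,\dots,s-1$, and let $\kappa_y=r_0\cdots r_{y-1}$, with $\kappa_0=1$. Write a vector $m$ supported on the run, and a function $B$ on its outputs, as
$$m(x)=\frac{\kappa_x\mu_x}{1-\epsilon_x},\qquad B(y)=\kappa_yb_y.$$
Then $(mW)(y)=\kappa_y(\mu_y+\mu_{y-1})$, where $\mu_{-1}=\mu_s=0$. In these coordinates we say that $\mu$ is $b$-efficient, and the rules take a simple form:

- Rule (R1) applies to the input $x$ when $b_x=b_{x+1}$.
- Rule (R3) replaces $b_y$ by $b_y^{1-\theta}(\mu_y+\mu_{y-1})^\theta$.

In particular, every vector supported on a run is efficient for constant $b$. This settles part 2 if some capacity-achieving input distribution has a zero entry.

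From now on, fix a capacity-achieving $P$ of full support, and put
$$t_x=\log\frac{P(x+1)(1-\epsilon_{x+1})}{P(x)\,\epsilon_x},\qquad\text{so that}\quad\sum_xt_x=\Delta.$$
The restriction of $P$ to a run has $\mu_{x+1}/\mu_x=e^{t_x}$. We say that the run *admits the gain* $g$ if this restriction is $B$-efficient for some $B$ with
$$\sum_{x=0}^{s-1}\log\frac{B(x+1)}{r_xB(x)}=\log\frac{b_s}{b_0}=g.$$

**Lemma 1.** *If $\mathbb Z_q$ can be partitioned into runs that admit gains summing to $\Delta$, then $C_{0\text{-u}}=C$.*

*Proof.* The runs prescribe one ratio $B(x+1)/B(x)$ for each $x\in\mathbb Z_q$. The product of these ratios is $e^\Delta\prod_xr_x=1$, so a single positive function $B$ on $\mathbb Z_q$ realizes all of them. By (R2), $P$ is $B$-efficient. Hence $C_{0\text{-u}}\ge I(P,W)=C$. ∎

**Lemma 2.** *The gains admitted by a run form an interval that contains $0$ and $t_0+\dots+t_{s-2}$.*

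*Proof.* Constant $b$ gives the gain $0$. Rule (R3) changes any admitted gain $g$ to $(1-\theta)g+\theta\log(\mu_{s-1}/\mu_0)$. Finally, $\log(\mu_{s-1}/\mu_0)=t_0+\dots+t_{s-2}$. ∎

For $T_{q,\epsilon}$ with $\epsilon<\frac12$, the gains supplied by Lemma 2 always sum to less than $\Delta$. The next lemma provides the missing gain, which stays positive even when all the $t_x$ vanish.

**Lemma 3.** *Let $q\ge4$, and let the restriction of $P$ to a run of three inputs have coordinates proportional to $(\mu_0,\mu_1,4)$. Suppose that $\mu_0>2$ and $\zeta=(\mu_1-1)/(\mu_0-2)>1$. Then the run admits the gain*
$$g(\zeta)=\frac{\log4}{\log5}\Big(\log2+\frac{\log(3/2)\log\zeta}{\log(1+\zeta)}\Big)-\log2.$$
*The function $g$ is increasing, with $g(1.32)>0.019$ and $g(3/2)>0.058$.*

*Proof.* Split the vector as
$$(\mu_0,\mu_1,4)=(2,1,4)+(\mu_0-2)(1,\zeta,0).$$
Define $\theta'$ and $\theta$ by
$$(1+\zeta)^{\theta'}=\tfrac32,\qquad5^\theta=2\zeta^{\theta'}.$$
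Since $\zeta>1$, we have $\theta'\in(0,1)$ and $1<\zeta^{\theta'}<\frac32$. Hence $\theta\in(0,1)$ as well. We show that both parts of the split are efficient for
$$b=(2,\,3,\,5^\theta,\,4^\theta).$$

*First part.* The vector $(2,1,0)$ is efficient for constant $b$. By (R3) with parameter $1$, it is efficient for $(2,3,1,1)$, where the last entry is free because it lies outside the output support. By (R1), the vector $(0,0,4)$ is also efficient for $(2,3,1,1)$. By (R2), so is $(2,1,4)$.

The output vector of $(2,1,4)$ is $(2,3,5,4)$. Rule (R3) with parameter $\theta$ now shows that $(2,1,4)$ is $b$-efficient.

*Second part.* The vector $(1,\zeta,0)$ is efficient for constant $b$. By (R3) with parameter $\theta'$, it is efficient for any function whose first three entries are proportional to
$$\big(1,\,(1+\zeta)^{\theta'},\,\zeta^{\theta'}\big)=\tfrac12\,(2,\,3,\,5^\theta).$$
It is therefore $b$-efficient.

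By (R2), the sum of the two parts is $b$-efficient. Its gain is $\log(4^\theta/2)=g(\zeta)$. Monotonicity follows from
$$\frac{\log\zeta}{\log(1+\zeta)}=1-\frac{\log(1+1/\zeta)}{\log(1+\zeta)}.$$
Direct evaluation gives $g(1.32)=0.0191\ldots$ and $g(3/2)=0.0584\ldots$. ∎

### B. Proof of Part 1

Take $P$ uniform and $r=\epsilon/(1-\epsilon)\in[\frac{199}{201},1]$. Then $\Delta=q\log(1/r)\le2q/199$. Every run of three inputs has coordinates $(4r^2,4r,4)$, with $4r^2>2$. Moreover $\zeta\ge\frac32$, because
$$2(4r-1)-3(4r^2-2)=4(1-r)(3r+1)\ge0.$$
By Lemmas 2 and 3, each such run admits every gain in $[0,0.058]$.

Partition $\mathbb Z_q$ into $\lfloor q/3\rfloor\ge q/5$ runs of three inputs and at most two single inputs. The single inputs have gain $0$. Since $0.058\,q/5>2q/199$, the gains can be chosen to sum to $\Delta$. Lemma 1 completes the proof. ∎

### C. Proof of Part 2

Let $S=\sum_xt_x^+$. In both cases below, inputs that are not otherwise used form single runs of gain $0$.

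*Case $S\ge3\Delta$.* The $q$ pairs $\{x,x+1\}$ can be divided into three families of disjoint pairs. In one of them, the numbers $t_x^+$ sum to at least $\Delta$. By Lemma 2, the pair $\{x,x+1\}$ admits every gain in $[0,t_x^+]$. So Lemma 1 applies.

*Case $S<3\Delta$.* Now $\sum_x|t_x|=2S-\Delta<5\Delta$, so fewer than $100\Delta$ indices have $|t_x|>\frac1{20}$. Choose $\lfloor q/3\rfloor\ge q/5\ge160\Delta$ disjoint runs of three inputs. More than $60\Delta$ of them satisfy $|t_0|,|t_1|\le\frac1{20}$ in their own labeling.

Such a run has $\mu_1=4e^{-t_1}$ and $\mu_0=\mu_1e^{-t_0}\ge4e^{-1/10}>2$. It also satisfies
$$\zeta\ge\frac{\mu_1-1}{\mu_1e^{1/20}-2}\ge\frac{4e^{1/20}-1}{4e^{1/10}-2}>1.32,$$
because the first fraction decreases in $\mu_1$. It therefore admits every gain in $[0,0.019]$. Since $60\cdot0.019>1$, Lemma 1 applies again. ∎

### D. Proof of Part 3

We recall the rank argument of [14], [15]. Let $F$ be the $q\times q$ matrix with $F(x,x)=1$, $F(x,x+1)=-1$ and zeros elsewhere. Each row sums to zero, so $F$ has rank at most $q-1$. The principal submatrix of $F^{\otimes n}$ indexed by a Sperner code is an identity matrix. Hence $\Sigma(\mathbf 1)\le q-1$.

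For $\epsilon<1/q$, apply Corollary 1 with $v=q$ and $\sigma=q-1$. Since $H=h(\epsilon)$, the bound (10) equals $(1-\epsilon)\log(q-1)$. The divergence in (4) is positive, so this bound is strictly below $C$. ∎

## Appendix D: Proof of Theorem 3

Both achievability bounds use a single step that loses rate.

**Lemma 4.** *Let $P'$ be an input distribution that is $B$-efficient for some $B$, and suppose that $P'W$ has full support. Fix $x\in\mathcal X$ and $p\in(0,1)$, and let $U\sim\mathrm{Bernoulli}(p)$. Let $X=x$ if $U=1$, and $X\sim P'$ if $U=0$. Let $Y$ be the channel output and $E=\mathbb 1[Y\in\mathcal Y(x)]$. Then*
$$C_{0\text{-u}}\ge I(U;E)+I(X;Y|U)=I(X;Y)-I(U;Y|E).$$

*Proof.* By part 2 of Proposition 1 with $\rho=0$, the triple $(P',I(P',W),\mathbf 1)$ is attainable. Use part 3 to combine it with the triple
$$\big(e_x,\ 0,\ \mathbb 1_{\mathcal Y(x)}/\mathbb P[E=1|U=0]\big),$$
with weights $1-p$ and $p$. The two functions $Z_j$ are the likelihood ratios $P_{E|U=u}/P_{E|U=0}$ for $u=0,1$. So (2) gives $R_0=I(U;E)\ge0$. The stated equality follows from the chain rule and the Markov chain $U-X-Y$. ∎

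**Proof of (5).** The case $\epsilon=\frac12$ follows from (R1) and (R2). Let $\epsilon<\frac12$, and put $r=\epsilon/(1-\epsilon)$ and $\eta=\frac12-\epsilon$.

Consider the input weights $m=(r^2,1,0)$. They are supported on a run, so they are efficient for some function. By (R3) with $\theta=1$, they are efficient for $B=(r^2,1+r^3,r)$, which is proportional to $mW$. Since $B(0)/B(2)=r$, rule (R1) shows that $e_2$ is also $B$-efficient. By (R2), so is $P'\propto(r^2,1,1)$.

Apply Lemma 4 with $x=0$ and
$$p=\frac{1-r^2}{3}=\frac{2\eta}{3(1-\epsilon)^2}\le\frac{8\eta}3.$$
Then $X$ is uniform, so $I(X;Y)=\log3-h(\epsilon)$.

Given $E=0$, the output is constant. Given $E=1$, it is uniform on $\{0,1\}$. The event $\{E=1\}$ splits into two parts:

- On $\{U=1\}$, which has probability $p$, the conditional probability of $Y=0$ differs from $\frac12$ by $\eta$.
- On $\{U=0,E=1\}$, which has probability $\frac23-p\ge p$, it differs from $\frac12$ by $p\eta/(\frac23-p)$.

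Using $D_2(\frac12+t\,\|\,\frac12)\le4t^2$, we obtain
$$I(U;Y|E)\le4p\eta^2+\frac{4p^2\eta^2}{2/3-p}\le8p\eta^2\le\frac83(1-2\epsilon)^3.\qquad∎$$

**Proof of (6).** The left inequality is part 3 of Theorem 2.

For the right inequality, put $\ell=\log(1/\epsilon)>1$, $a=1/(2\ell)$ and $p=\frac12-a$. Apply Lemma 4 with $x=2$ and $P'\propto(a,\frac12,0)$, which is supported on a run. Then $X$ has law $(a,\frac12,p)$, and $U$ is a function of $X$. Thus
$$C_{0\text{-u}}\ge H(X)-H(U|E)-H(X|Y,U).$$
With $\phi(s,t)=(s+t)\,h\big(t/(s+t)\big)$, the three terms are
$$H(X)=\log2+\phi(p,a),\qquad H(U|E)=\phi(p,a+p\epsilon),\qquad H(X|Y,U)=\phi\big(\tfrac{1-\epsilon}2,a\epsilon\big).$$

The function $\phi$ is concave in $t$, with derivative $\log\frac{s+t}{t}$. Hence
$$\phi(p,a+p\epsilon)-\phi(p,a)\le p\epsilon\log\frac1{2a}\le\frac\epsilon2\log\ell.$$
We also have $\phi(s,t)\le t\log\frac{e(s+t)}{t}$ and $\frac{1-\epsilon}2+a\epsilon\le\frac12$. Hence
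$$H(X|Y,U)\le a\epsilon\log\frac{e}{2a\epsilon}=\frac{\epsilon}{2\ell}(1+\log\ell+\ell)\le\epsilon.$$
Adding the two losses gives (6). ∎

## Appendix E: Proof of Theorem 4

For a graph channel, the Sperner codes are the independent sets in the strong powers of $G$.

**Part 1.** By [16, Theorems 1 and 9], the Shannon capacity of a $d$-regular graph with least eigenvalue $-k$ is at most $\sigma=vk/(d+k)$. In our notation, $\Sigma(\mathbf 1)\le\sigma$. The condition $\sigma\le(1-\epsilon)v$ is equivalent to $\epsilon\le d/(d+k)$. Substituting $H=h(\epsilon)+\epsilon\log d$ and $v-\sigma=\sigma d/k$ into (10) gives (7).

**Part 2.** Let $J$ be an independent set of size $\sigma$. The vector $\mathbb 1_J-(\sigma/v)\mathbf 1$ has Rayleigh quotient $-d\sigma/(v-\sigma)=-k$ for the adjacency matrix. It is therefore an eigenvector with eigenvalue $-k$. The eigenvalue equation at a vertex outside $J$ shows that this vertex has exactly $k$ neighbors in $J$.

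Let $P_J$ be uniform on $J$. Let $B$ equal $1-\epsilon$ on $J$ and $\epsilon/d$ outside $J$. By (R1) and (R2), $P_J$ is $B$-efficient. Its output distribution $P_JW$ equals $(1-\epsilon)/\sigma$ on $J$ and $\epsilon k/(d\sigma)$ outside $J$. Therefore
$$C_{0\text{-u}}\ge I(P_J,W)=(1-\epsilon)\log\sigma+\epsilon\log\frac\sigma k,$$
which matches (7).

**Part 3.** By (R3), $P_J$ is efficient for $B^{1-\theta}(P_JW)^\theta$. This function takes one value outside $J$ and one on $J$, and their ratio is
$$\frac{k^\theta\epsilon}{d(1-\epsilon)}.$$
For $d/(d+k)\le\epsilon\le d/(d+1)$, this ratio is at most $1$ at $\theta=0$ and at least $1$ at $\theta=1$. Hence $P_J$ is efficient for the constant function. The same holds for every independent set of size $\sigma$.

If $G$ is bipartite, average $P_J$ over its two sides. If $G$ is vertex-transitive, average it over the images of $J$ under all automorphisms. In both cases the average is the uniform distribution, which achieves $C$. By (R2), $C_{0\text{-u}}=C$.

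**Part 4.** Let $\alpha=|J|$, and let $C_J$ be the Shannon capacity with inputs restricted to $J$. The restricted channel satisfies (1), with input factor $1/\deg(x)$ and with output factor $(1-\epsilon)\deg(y)$ on $J$ and $\epsilon$ elsewhere. Hence $C_{0\text{-u}}\ge C_J$.

For the converse, set $\delta=1/(2\alpha)$. Let $\lambda$ equal $(1-\delta)/\alpha$ on $J$ and $(1+\delta)/\alpha$ outside $J$. The set $J$ has $\lambda$-weight $1-\delta$. Every other independent set has at most $\alpha-1$ vertices, so its weight is at most $(1-2\delta)(1+\delta)\le1-\delta$.

In a perfect graph, the largest weight of an independent set equals the weighted fractional clique covering number [19]. So there are weights $w_K\ge0$ on the cliques $K$ with
$$\sum_{K\ni x}w_K\ge\lambda(x)\quad\text{for all }x,\qquad\sum_Kw_K=1-\delta.$$
A Sperner code meets each product of cliques at most once. It follows that $\Sigma(\lambda)\le1-\delta$.

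Let $P$ achieve $C_J$, and put $Q=PW$. By the optimality conditions for capacity, $D(W(\cdot|x)\|Q)\le C_J$ for all $x\in J$. As $\epsilon\to0$, we have $C_J\to\log\alpha$, so $P$ tends to the uniform distribution on $J$. Every vertex outside $J$ has a neighbor in $J$. Hence, for some $c>0$ and all small $\epsilon$, the function $B=Q-\lambda\mathbb 1_J$ is at least $c\epsilon$ everywhere.

Apply Theorem 1 with these $\lambda$ and $B$. Since $\sum_yB(y)=\delta$, the first term of (3) is at most $0$. For $x\in J$, the sum in the second term equals $D(W(\cdot|x)\|Q)\le C_J$. For $x\notin J$, it is at most
$$(1-\epsilon)\log\frac{\alpha}{1+\delta}+\epsilon\log\frac1{c\epsilon}.$$
This tends to $\log\alpha-\log(1+\delta)$, so it is below $C_J$ for all small $\epsilon$. Therefore $C_{0\text{-u}}\le C_J$. ∎
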